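# Tight Worst-Case Bounds for Symmetric Sparse Boolean Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case complexity of a factorization problem introduced by Chen, Song, Tao and Zhang. Given $\mathbf M\in\{0,1\}^{m\times m}$, the goal is to write $\mathbf M=\mathbf W\mathbf W^\top$ over the Boolean semiring, where $\mathbf W\in\{0,1\}^{m\times r}$ has exactly $k$ ones in each row. Equivalently, one must find a $k$-uniform hypergraph on $r$ vertices with a prescribed line graph.

Suppose that a factorization exists and that $\epsilon m^2$ wrong entries are allowed. Assuming the Exponential Time Hypothesis, we show that for $k\ge8$ and $r\ge10k$ the optimal running time is exponential in
$$\min\{4^kr,\ 1/\epsilon\},$$
up to a factor $(k\log r)^{O(1)}$ in the exponent. Thus the $1/\epsilon$ in the exponent of the known approximation scheme is necessary. Exact factorization is doubly exponential in the sparsity, with base exactly $4$, while its exponent is nearly linear in the rank.

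The lower bound routes a formula through the middle layer of the Boolean lattice, and the matching exact algorithm uses Bollobás's set-pair inequality. As an application, we improve the $2^{2^{\Omega(r)}}$ lower bounds for edge clique cover and Boolean rank to $2^{2^r/\mathrm{poly}(r)}$, which is optimal up to the polynomial.

## 1 Introduction

Boolean matrix factorization describes a $0/1$ matrix as a union of few all-ones rectangles. It is a basic problem in data mining and communication complexity; see the surveys [MN20, Par26]. Chen, Song, Tao and Zhang [CSTZ22] introduced a symmetric and sparse version, called $\mathsf{SSBMF}$. Let $\mathcal S_{m,r,k}$ be the set of matrices in $\{0,1\}^{m\times r}$ with exactly $k$ ones per row. Given a symmetric $\mathbf M\in\{0,1\}^{m\times m}$, the objective is
$$\mathrm{OPT}(\mathbf M)=\min_{\mathbf W\in\mathcal S_{m,r,k}}\|\mathbf M-\mathbf W\mathbf W^\top\|_0 .$$
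The product is over the Boolean semiring, and $\|\cdot\|_0$ counts nonzero entries. We call $\mathbf M$ *realizable* if $\mathrm{OPT}(\mathbf M)=0$.

The main result of [CSTZ22] is a polynomial-time algorithm for random realizable instances. Their worst-case results leave three questions.

**Line Graphs of Hypergraphs.** A realizable matrix describes the line graph of a $k$-uniform hypergraph on $r$ vertices, with repeated hyperedges allowed. Recognizing such matrices is NP-complete [PRT81]. They have at most $\binom rk$ distinct rows, so exhaustive search takes time $\exp(\widetilde O(\binom rk))+\mathrm{poly}(m)$. For fixed $k$, must the exponent grow like $r^k$?

**Additive Approximation.** The worst-case guarantee in [CSTZ22, Theorem 1.7] is additive error $\epsilon m^2$ in time $m^{O(\epsilon^{-1}k^2\log r)}$. It comes from a generic solver for dense constraint satisfaction problems. The constraints of $\mathsf{SSBMF}$ are very special, since each only says whether two sets meet. Does this structure permit a better dependence on $\epsilon$?

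**Clique Covers.** Without sparsity, exact factorization becomes edge clique cover, or Boolean rank in the asymmetric case. Under the Exponential Time Hypothesis (ETH), these problems need time $2^{2^{\Omega(r)}}$ [CPP16, CIK16]. In [CSTZ22, Remark A.9], this bound is compared with a running time of $2^{\widetilde O(4^rr^3)}$. The comparison leaves the base of the inner exponential undetermined. What is the right base, and how does sparsity change the answer?

### 1.1 Our Results

We answer all three questions. Throughout, $C$ is an absolute constant, and running times in this subsection omit factors polynomial in the input and output size.

**Theorem 1.1** (Exact factorization, informal version of Corollary 4.10 and Theorem 5.1). *Let $k\ge8$ and $r\ge10k$. Under ETH, deciding realizability requires time $\exp(\Omega(4^kr/k^C))$. Conversely, one can decide realizability, and find a factorization when there is one, in time $\exp(O(4^k\sqrt k\,r\log r))$.*

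The lower bound holds for the two parameters jointly. It applies when $k$ is fixed and $r$ grows, when $r=10k$, and in between.

**Theorem 1.2** (Additive approximation, informal version of Corollary 4.10 and Theorems 5.1 and 5.2). *Let $k\ge8$, $r\ge10k$ and $\Lambda=\min\{4^kr,1/\epsilon\}$. Given a realizable matrix, one can find $\mathbf W\in\mathcal S_{m,r,k}$ with at most $\epsilon m^2$ errors in time $\exp(\Lambda\cdot(k\log r)^{O(1)})$. Under ETH, this task requires time $\exp(\Lambda/(k\log r)^{O(1)})$.*

In particular, the factor $\epsilon^{-1}$ in the exponent of [CSTZ22, Theorem 1.7] cannot be replaced by $\epsilon^{-1+\eta}$ for any $\eta>0$, even for $k=8$ and realizable inputs. On such inputs, the generic approach is essentially optimal until $1/\epsilon$ reaches about $4^kr$. Beyond that point, it is better to solve the problem exactly.

Our main reduction is sound against every matrix of Boolean rank at most $r$, whether or not its factors are sparse or equal. This gives a result for the classical problems.

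**Theorem 1.3** (Clique covers, informal version of Theorem 6.1). *Under ETH, neither edge clique cover with $r$ cliques nor Boolean rank at most $r$ can be decided in time $2^{2^r/r^C}$. Neither problem has a kernel with $2^r/r^C$ vertices.*

Both problems have kernels with $O(2^r)$ vertices [GGHN08, FMPS09], and hence algorithms with running time $2^{O(r2^r)}$. So the right base is $2$.

**Remark 1.4.** The double exponential comes from Boolean arithmetic. Over the integers, $\mathbf M=\mathbf W\mathbf W^\top$ and $\mathbf W$ have the same left kernel. One can therefore guess $\mathbf W$ on a row basis of $\mathbf M$ and solve for the other rows, as in [CIK16, FIR20]. This takes at most $\binom rk^r$ guesses. For $r=10k$, the integer problem takes time $2^{O(k^2)}$, whereas the Boolean problem needs time $2^{4^k/\mathrm{poly}(k)}$ under ETH.

**Remark 1.5.** Some assumption on $r/k$ is needed. For $r\le2k$, two $k$-sets are disjoint only if they are complementary, and realizability is easy to decide. We have not optimized the constants $8$, $10$ and $C$. We leave open whether the factor $\log r$ in Theorem 1.1 can be removed.

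### 1.2 Related Work

**Comparison to [CPP16, CIK16].** The closest lower bounds are due to Cygan, Pilipczuk and Pilipczuk for edge clique cover, and to Chandran, Issac and Karrenbauer for Boolean rank. Both reduce a formula of size $n$ to rank $O(\log n)$. The hidden constant determines the base of the double exponential. For example, the arXiv version of [CPP16] uses $28\log n_1+36\log n_2+O(1)$ cliques for $n_1$ variables and $n_2$ clauses. We use $\log n+O(\log\log n)$, and also obtain the tradeoff between sparsity and rank. From [CPP16] we borrow the idea of forcing a few cliques that cover all the unimportant edges.

**Extremal Set Systems.** The middle layer of the Boolean lattice gives optimal clique covers of complements of perfect matchings [GP82]. Alon [Alo86] showed that the complement of any bounded-degree graph on $n$ vertices has a clique cover of size $O(\log n)$. Our construction combines the middle layer with cover-free families [KS64]. Our exact algorithm uses Bollobás's inequality [Bol65] through representative families, an algorithmic idea going back to Monien [Mon85].

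**Routing.** Low-congestion embeddings are an established tool in ETH lower bounds [Mar10]. We route to random destinations, as in [VB81], and derandomize with a potential function, as in [Rag88].

**Dense CSPs.** The $1/\epsilon$ branch of our upper bound is a weighted form of known algorithms for satisfiable dense 2-CSPs [MM15], which is the approach taken in [CSTZ22]. We include a proof for completeness. The lower bounds and the exact algorithm are the new contributions.

### 1.3 Miscellaneous Notation

Logarithms are to base $2$ unless written $\ln$, and $\widetilde O(f)$ means $f\cdot\mathrm{polylog}(f)$. We set $1/0=\infty$.

The *label* $S_i\subseteq[r]$ of row $i$ is the support of the $i$-th row of $\mathbf W$. Thus $(\mathbf W\mathbf W^\top)_{ij}=1$ exactly when $S_i\cap S_j\neq\emptyset$. A matrix has *Boolean rank* at most $r$ if its set of ones is a union of $r$ rectangles $I\times J$. The matrix $\mathbf W\mathbf W^\top$ always has this property.

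## 2 Technical Overview

### 2.1 Where $4^kr$ Comes From

Fix $v\in[r]$ and consider the labels that contain $v$. There may be $\binom{r-1}{k-1}$ of them. By Bollobás's inequality, however, at most $\binom{2k}{k}$ of them suffice to determine which $k$-sets meet them all. Our algorithm guesses these representatives for every $v$. We show that after these roughly $4^kr$ guesses, all rows can be labeled *independently* of one another.

### 2.2 Storing $4^k$ Choices in Each Column

For the lower bound, a typical column of $\mathbf W$ must hold about $4^k$ bits of a satisfying assignment. We pass through list coloring. A vertex $x$ gets two rows $a_x,b_x$, which are required to share an element. That element is the color of $x$. For adjacent vertices $x,y$, the entry $(a_x,b_y)$ is zero, so their colors differ.

If $x$ and $y$ are nonadjacent and might receive the same color, the entry $(a_x,b_y)$ must equal one whatever colors they receive. We arrange this with fixed *masks* $A_x$ and $B_y$, which intersect for such pairs but not for adjacent pairs. Losing a constant factor in the size of the masks would change the base $4$, so they must be almost optimally small.

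To obtain such masks, we stretch the formula into wires and route them through the $h$-subsets of $[2h]$. In the hardest instances, $h=k-O(\log k)$. The position of $x$ and the complement of the positions around $y$ then almost work as masks. Only $\mathrm{poly}(h)$ pairs per vertex go wrong, and $O(\log h)$ extra elements repair them.

Finally, extra rows force every column to play its intended role. We repeat these rows so that freeing a column costs at least as many errors as it could save. This makes the reduction robust enough for Theorem 1.2.

**Roadmap.** Section 3 collects definitions and tools. Section 4 proves the lower bounds, and Section 5 gives the matching algorithms. Section 6 treats edge clique cover and Boolean rank.

## 3 Preliminaries

### 3.1 Basic Definitions

**Definition 3.1.** For $0\le\epsilon\le1$, the problem $\mathsf{Gap}(k,r,\epsilon)$ is to distinguish $\mathrm{OPT}(\mathbf M)=0$ from $\mathrm{OPT}(\mathbf M)>\epsilon m^2$.

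The case $\epsilon=0$ is realizability. Any algorithm that achieves error $\epsilon m^2$ on realizable inputs solves $\mathsf{Gap}(k,r,\epsilon)$: run it for its allotted time and check its output.

**Definition 3.2.** A CNF formula is *tidy of size $n$* if:

- it has at most $n$ variables and at most $n$ clauses;
- every clause has one to three literals, on distinct variables;
- every variable occurs in one to three clauses;
- any two clauses share at most one variable.

We write $\mathrm{unsat}(\phi)$ for the least number of clauses of $\phi$ violated by an assignment.

### 3.2 Complexity Tools

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [IPZ01].

**Assumption 3.3** (ETH). There is $\delta>0$ such that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{2\delta s})$.

**Theorem 3.4** ([BS08, Din07]; see [DM18, Theorem 6]). *There are constants $\gamma_0,\Delta>0$ and a polynomial-time map from 3-CNF formulas with $s\ge2$ clauses to 3-CNF formulas with $O(s\log^{O(1)}s)$ clauses, with the following properties. Each output variable occurs in at most $\Delta$ clauses. Satisfiable inputs give satisfiable outputs. For unsatisfiable inputs, every assignment violates at least a $\gamma_0$ fraction of the output clauses.*

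**Lemma 3.5.** *There is a constant $\gamma>0$ such that, from a 3-CNF formula $\psi$ with $s\ge2$ clauses, one can compute each of the following in polynomial time:*

1. *a tidy formula of size $10s$ that is satisfiable if and only if $\psi$ is;*
2. *a tidy formula $\phi$ of size $n=O(s\log^{O(1)}s)$ that is satisfiable if $\psi$ is, and has $\mathrm{unsat}(\phi)\ge\gamma n$ otherwise.*

*Proof.* Delete repeated literals and tautological clauses. Replace a variable with $d\ge1$ occurrences by $d+2$ copies, use a different copy for each occurrence, and join the copies by a cycle of implications. Each cycle has length at least three, so the result is tidy of size $10s$. This proves the first part.

For the second part, apply the same transformation after Theorem 3.4. An assignment that violates $t_1$ implications is nonconstant on at most $t_1$ cycles. If it violates $t_2$ other clauses, it yields an assignment that violates at most $\Delta t_1+t_2$ clauses before the transformation. So $\gamma=\gamma_0/(10\Delta)$ works. ∎

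### 3.3 Set-System Tools

**Theorem 3.6** ([Bol65]). *Let $S_1,\dots,S_t,T_1,\dots,T_t$ be $k$-sets such that $S_i\cap T_j=\emptyset$ if and only if $i=j$. Then $t\le\binom{2k}{k}$.*

We also use the standard greedy construction of cover-free families.

**Lemma 3.7.** *For $K\ge2$, one can construct in time $\mathrm{poly}(K)$ sets $F_1,\dots,F_K$ on $O(\log K)$ points such that no set is contained in a union of at most four others.*

*Proof.* There are $O(K^5)$ requirements, each asking for a point in one specified set and outside at most four others. A new point placed in each set independently with probability $1/2$ meets any given requirement with probability at least $1/32$. By conditional expectations, we can place it so that it meets at least $1/32$ of the remaining requirements. After $O(\log K)$ points, none remain. ∎

## 4 Worst-Case Lower Bound

Sections 4.1–4.4 give the main reduction. Section 4.5 gives a simpler reduction for the case in which $r$ is much larger than the formula. Section 4.6 combines them.

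In Sections 4.1–4.4, fix a tidy formula $\phi$ of size $n$ and an integer $R\ge7$. Let $h\ge2$ be the least integer such that $n\le RH$, where $H=\binom{2h}{h}$. Consecutive central binomial coefficients differ by a factor of at most $4$, so
$$\frac{4^h}{2h+1}\le H\le\max\{6,\ 4n/R\}.\tag{1}$$
All implicit constants are absolute. The constructions in Lemmas 4.1–4.3 take deterministic time $\mathrm{poly}(n,R)$.

### 4.1 Routing in the Middle Layer

A *site* is an $h$-subset of $[2h]$. Two sites are adjacent if they differ by exchanging one element. The distance between sites $X$ and $Y$ is then $|X\setminus Y|\le h$.

**Lemma 4.1** (Routing). *One can assign a site to each variable and clause, and choose a shortest path from each variable to each clause containing it, so that every site lies on $O(Rh)$ of the paths.*

*Proof.* Place at most $R$ variables at each site. Independently for each clause $D$, choose a uniformly random site and uniformly random shortest paths to it from the variables of $D$. Let $\xi_{D,Y}\le3$ be the number of these paths that visit $Y$.

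Let $\pi(X,Y)$ be the probability that such a random path starting at $X$ visits $Y$. Then $\sum_Y\pi(X,Y)\le h+1$. By symmetry under permutations of $[2h]$, the sum $\sum_X\pi(X,Y)$ does not depend on $Y$, so it is also at most $h+1$. At most $3R$ paths start at any site. Hence $\sum_D\mathbb E\,\xi_{D,Y}\le3R(h+1)$ for every $Y$.

Set
$$\Phi=\sum_Y\prod_D(1+\xi_{D,Y}).$$
By independence, $\mathbb E\,\Phi\le4^he^{3R(h+1)}$. If $\Phi$ is at most this bound, then each site is visited by the paths of at most $\log\Phi=O(Rh)$ clauses.

To find such a choice, fix the clauses one at a time by conditional expectations. The probabilities $\pi(X,Y)$ can be computed by counting shortest paths. When $D$ is being fixed, the conditional expectation has the form $\sum_Yw_Y(1+\xi_{D,Y})$, with known weights $w_Y$. We minimize it by trying each site for $D$ and finding, by dynamic programming, a shortest path of least weight from each variable of $D$. By (1), this takes polynomial time. ∎

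### 4.2 From Formulas to List Colorings

The *colors* are the elements of $[R]\times\{0,1\}$. We construct a graph $G$ in which every vertex $x$ has a site $\tau(x)$ and a list $L(x)$ of one to three colors. Two distinct vertices are *rivals* if their lists intersect and their sites are at distance at most $3$.

**Lemma 4.2** (List coloring). *One can construct $G,\tau,L$ so that:*

1. *$G$ has $O(nh)$ vertices and maximum degree at most $3$.*
2. *Adjacent vertices have intersecting lists and sites at distance at most $1$.*
3. *Every vertex has $O(h^9)$ rivals.*
4. *If $\phi$ is satisfiable, then $G$ has a proper list coloring.*
5. *If $G$ has a proper list coloring after deleting $t$ vertices, then $\mathrm{unsat}(\phi)\le3t$.*

*Proof.* Apply Lemma 4.1. Say that two variables *cross* if a path of one shares a site with a path of the other. Each variable crosses $O(Rh^2)$ others. Choose $K=O(h^2)$ so that $RK/7$ exceeds this number.

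Greedily give each variable $u$ a name in $[R]\times[K]$, whose first coordinate we call its *group* $g(u)$. We require that crossing variables have different names and that variables in a common clause have different groups. The second rule excludes at most six groups. It leaves at least $(R-6)K\ge RK/7$ names, so a valid name is always available.

Create a vertex $x_u$ for each variable and a vertex $x_D$ for each clause. For each occurrence of $u$ in $D$, add a *wire*, namely a path
$$x_u=y_0,\ y_1,\ \dots,\ y_{2h},\ y_{2h+1}=x_D$$
with new internal vertices. The sites of these vertices follow the routed path from $u$ to $D$ and then remain at its last site.

Give $y_0,\dots,y_{2h}$ the list $\{(g(u),0),(g(u),1)\}$. Let $f_{u,D}\in\{0,1\}$ be the value of $u$ that falsifies its literal in $D$, and put
$$L(x_D)=\{(g(u),f_{u,D}):u\text{ occurs in }D\}.$$
Properties 1 and 2 follow directly.

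For Property 3, fix a site $Y$ and a group $g$. The variables of group $g$ with a path through $Y$ cross pairwise, so there are at most $K$ of them. Every vertex at $Y$ with a color of group $g$ in its list lies on a wire of one of these variables. There are therefore $O(Kh)=O(h^3)$ such vertices. A list involves at most three groups, and $O(h^6)$ sites lie within distance $3$ of a given site. This proves Property 3.

In a proper coloring of a wire, $y_{2h}$ has the same color as $x_u$. Interpret the color $(g(u),b)$ of $x_u$ as the assignment $u=b$. The wire then permits $x_D$ to have color $(g(u),f_{u,D})$ exactly when $u$ satisfies $D$. The other wires of $D$ use different groups and cannot forbid this color. This proves Property 4.

For Property 5, read an assignment from the remaining vertices $x_u$, and assign the other variables arbitrarily. Every clause whose wires have lost no vertex is satisfied. Each deleted vertex lies on the wires of at most three clauses. ∎

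### 4.3 Constructing the Masks

**Lemma 4.3** (Masks). *There is an absolute constant $C_1$ for which one can construct a set $U$ with $|U|\le2h+C_1\log h$, and subsets $A_x,B_x\subseteq U$ of size at most $h+C_1\log h$ for $x\in V(G)$, such that:*

1. *$A_x\cap B_y=\emptyset$ if $x$ and $y$ are equal or adjacent;*
2. *$A_x\cap B_y\ne\emptyset$ if $x$ and $y$ are distinct, nonadjacent, and have intersecting lists.*

*Proof.* By Lemma 4.2, we can greedily find $\chi:V(G)\to[K']$, with $K'=O(h^{18})$, that separates any two vertices at distance at most two in the graph of rivals. Take $F_1,\dots,F_{K'}$ from Lemma 3.7 on a ground set $U'$ disjoint from $[2h]$. Then $|U'|\le C_1\log h$.

Write $N[y]$ for the closed neighborhood of $y$ in $G$, and define
$$U=[2h]\cup U',\qquad A_x=\tau(x)\cup F_{\chi(x)},\qquad B_y=U\setminus\bigcup_{z\in N[y]}A_z .$$
The size bounds and Property 1 hold by definition.

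Suppose that Property 2 fails for $x,y$, so that $A_x\subseteq\bigcup_{z\in N[y]}A_z$. The site of each neighbor of $y$ has at most one element outside $\tau(y)$. Hence $|\tau(x)\setminus\tau(y)|\le3$, and $x$ is a rival of $y$. The neighbors of $y$ are also rivals of $y$, and $x\notin N[y]$. Thus $\chi(x)\ne\chi(z)$ for every $z\in N[y]$. It follows that $F_{\chi(x)}$ is covered by at most four other members of the family, a contradiction. ∎

### 4.4 Constructing the Matrix

Let $p\ge1$ and $r\ge|U|+6R+6p$. Partition $[r]$ into:

- the set $U$;
- three elements $c,c^{\mathsf a},c^{\mathsf b}$ for each of the $2R$ colors $c$;
- six ordered *pools* $P_j,Q_j$ for $j\in\mathbb Z_3$, each of size $p$;
- any remaining elements.

An *object* is either a vertex of $G$ or an element of $[r]$. The elements of $P_j\cup Q_j$ have *class* $j+1\in\mathbb Z_3$. All other objects have class $0$. Each object $o$ has two *bodies* $\alpha_o,\beta_o\subseteq[r]$:

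| Object $o$ | $\alpha_o$ | $\beta_o$ |
|---|---|---|
| vertex $x$ | $A_x\cup\{c^{\mathsf a}:c\in L(x)\}$ | $B_x\cup\{c^{\mathsf b}:c\in L(x)\}$ |
| color $c$ | $\{c,c^{\mathsf b}\}$ | $\{c,c^{\mathsf a}\}$ |
| any other element $v$ | $\{v\}$ | $\{v\}$ |

For each object $o$, of class $j$, create two indices $a_o,b_o$. Let $S(a_o)$ be $\alpha_o$ together with a nonempty initial segment of $P_j$. Let $S(b_o)$ be $\beta_o$ together with a nonempty initial segment of $Q_j$. We call these segments the *padding*. Their lengths may depend on the index and will be chosen later. Note that the bodies of $o$ consist of elements of class $j$, while its padding consists of elements of class $j+1$.

For each element $v\in[r]$, replace $a_v$ by $\ell=2^{|U|}$ copies, all with the same set. Define
$$\mathbf M_{i,i'}=1\iff S(i)\cap S(i')\neq\emptyset\ \text{ or }\ \{i,i'\}=\{a_x,b_x\}\text{ for some }x\in V(G).$$
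This is a symmetric matrix of order
$$m=2|V(G)|+r(\ell+1)\le O(nh)+rHh^{O(1)}.\tag{2}$$

**Lemma 4.4** (Completeness). *Let $\sigma$ be a proper list coloring of $G$. Add $\sigma(x)$ to $S(a_x)$ and $S(b_x)$ for every vertex $x$. The resulting sets are the labels of a factorization $\mathbf M=\mathbf W\mathbf W^\top$.*

*Proof.* Every one of $\mathbf M$ is now witnessed by an intersection. It remains to check that $\mathbf M_{i,i'}=1$ whenever the labels of $i$ and $i'$ both contain a color $c$. The indices containing $c$ are the copies of $a_c$, the index $b_c$, and the indices $a_x,b_x$ with $\sigma(x)=c$.

All these objects have class $0$. So the $a$-indices share the first element of $P_0$, and the $b$-indices share the first element of $Q_0$. The pairs $(a_c,b_c)$, $(a_c,b_x)$ and $(a_x,b_c)$ already shared $c$, $c^{\mathsf b}$ and $c^{\mathsf a}$, respectively. The entry $(a_x,b_x)$ is one by definition. Finally, distinct vertices $x,y$ of color $c$ are nonadjacent and have intersecting lists, so $A_x\cap B_y\neq\emptyset$. ∎

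Call two distinct objects $o,o'$ *compatible* if $\mathbf M_{a_o,b_{o'}}=\mathbf M_{a_{o'},b_o}=1$. This does not depend on which copies are used.

**Claim 4.5.** *The following hold.*

1. *No two elements of $[r]$ are compatible.*
2. *If a vertex $x$ is compatible with an element $v$, then $v\in L(x)$.*
3. *If vertices $x,y$ are compatible, then they are nonadjacent and $A_x\ne A_y$.*

*Proof.* First suppose that $o,o'$ have different classes. After exchanging them if necessary, their classes are $j$ and $j+1$. Comparing the classes of the elements involved gives
$$S(a_o)\cap S(b_{o'})\subseteq P_j\cap\beta_{o'},\qquad S(a_{o'})\cap S(b_o)\subseteq\alpha_{o'}\cap Q_j .$$
A pool element appears only in its own bodies. So both intersections can be nonempty only if $o'\in P_j\cap Q_j$, which is impossible.

Compatible objects therefore have the same class $j$. Their padding is disjoint from their bodies, and $P_j\cap Q_j=\emptyset$. Thus compatibility requires
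$$\alpha_o\cap\beta_{o'}\ne\emptyset\quad\text{and}\quad\alpha_{o'}\cap\beta_o\neq\emptyset .$$

For distinct elements $v,v'$, the set $\alpha_v\cap\beta_{v'}$ is nonempty only if $(v,v')$ has the form $(c,c^{\mathsf b})$ or $(c^{\mathsf a},c)$. No pair occurs in both orders, which proves Part 1.

If $v$ is not a color, compatibility with a vertex $x$ would give $v\in\alpha_x\cap\beta_x=\emptyset$. If $v$ is a color $c$, it gives $c^{\mathsf a}\in\alpha_x$, so $c\in L(x)$. This proves Part 2.

For vertices, $\alpha_x\cap\beta_y=A_x\cap B_y$. By Lemma 4.3, this set is empty if $x,y$ are adjacent or if $A_x=A_y$. This proves Part 3. ∎

**Lemma 4.6** (Soundness). *Every $m\times m$ matrix $\mathbf M'$ of Boolean rank at most $r$ differs from $\mathbf M$ in at least $\mathrm{unsat}(\phi)/3$ rows.*

*Proof.* Call a row *correct* if it is the same in the two matrices, and let $E$ be the number of incorrect rows. Call an object $o$ *good* if row $a_o$, or at least one of its copies, is correct. For a good element, let $a_o$ denote a correct copy. If $e_1$ vertices and $e_2$ elements are not good, then
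$$e_1+\ell e_2\le E.$$

Write the ones of $\mathbf M'$ as a union of $r$ rectangles. For each good object $o$ we have $\mathbf M'_{a_o,b_o}=1$. Assign $o$ to one rectangle containing this entry. If $o$ and $o'$ are assigned to the same rectangle, then that rectangle also contains $(a_o,b_{o'})$ and $(a_{o'},b_o)$. Both rows are correct, so $o$ and $o'$ are compatible.

By Claim 4.5(1), the $r-e_2$ good elements occupy distinct rectangles. Only $e_2$ rectangles remain. By Claim 4.5(3), each of them receives at most $2^{|U|}=\ell$ vertices. Delete these vertices and the $e_1$ vertices that are not good. At most $E$ vertices are deleted in total.

Each remaining vertex $x$ shares its rectangle with a unique good element $v$. Color $x$ with $v$. By Claim 4.5(2) and (3), this is a proper list coloring of the remaining graph. Lemma 4.2(5) now gives $\mathrm{unsat}(\phi)\le3E$. ∎

### 4.5 The Case of Large Rank

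The preceding matrix has more than $r$ rows. This is too many for Theorem 1.2 when $r$ is much larger than $1/\epsilon$. In that range we derive hardness from sparsity alone.

**Lemma 4.7.** *Let $k\ge8$, let $\phi$ be tidy of size $n$, and let $r\ge3k^2n$. In time $\mathrm{poly}(n,k)$, one can construct a symmetric matrix $\mathbf M$ of order $m\le3kn$ such that $\mathrm{OPT}(\mathbf M)\ge\mathrm{unsat}(\phi)/3$, and $\mathrm{OPT}(\mathbf M)=0$ if $\phi$ is satisfiable.*

*Proof.* Build a graph as follows.

- For each variable $u$, take a path $u_1u_2u_3u_4$ and attach $k-2$ leaves to $u_2$.
- For each clause $D$, take a vertex $D$ with $k+1-3|D|$ leaves. Join $D$ to all four path vertices of each of its variables.
- Join two clauses if they share a literal.

Let $\mathbf M$ be the adjacency matrix with ones on the diagonal. Its order is at most $(2k+1)n$.

*Completeness.* Fix a satisfying assignment. Let $X_u$ and $Y_u$ be the sets of clauses containing the true and the false literal of $u$, respectively. Use one clique for each leaf edge, and the following five cliques for each $u$:
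$$\{u_1,u_2\}\cup X_u,\quad\{u_3,u_4\}\cup X_u,\quad\{u_1\}\cup Y_u,\quad\{u_2,u_3\}\cup Y_u,\quad\{u_4\}\cup Y_u .$$
These cover all edges. Apart from leaf edges, each path vertex lies in two cliques. Each clause $D$ lies in at most $3|D|-1$, because it has a true literal. So every vertex lies in at most $k$ cliques. Add singleton cliques until each lies in exactly $k$. The cliques give at most $km\le r$ columns of $\mathbf W$, and we set the other columns to zero.

*Soundness.* Let $\mathbf W\in\mathcal S_{m,r,k}$, and suppose that $\mathbf W\mathbf W^\top$ has $E$ incorrect rows. Call a clause *intact* if the rows of the clause, the paths of its variables, and all their leaves are correct. At most $3E$ clauses are not intact.

Let $D$ be intact. Each leaf of $D$ shares an element with $S_D$. These elements are distinct and appear in no path label. Thus at most $3|D|-1$ elements of $S_D$ appear on the paths of its variables. Different paths have disjoint labels, so for some variable $u$ of $D$, at most two elements of $S_D$ appear on its path.

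These elements must meet all four path labels. An element can lie in at most two of those labels, which must then be consecutive. Hence $S_D\cap S_{u_1}\cap S_{u_2}\ne\emptyset$. We say that $D$ *claims* $u$.

Suppose that two intact clauses claim $u$ and contain opposite literals of $u$. By tidiness they are nonadjacent, so their labels are disjoint. It follows that $|S_{u_1}\cap S_{u_2}|\ge2$. The vertices $u_1,u_3$ and the $k-2$ leaves of $u_2$ have pairwise disjoint labels, each of which meets $S_{u_2}$. Therefore $|S_{u_2}|\ge2+1+(k-2)>k$, a contradiction.

We can thus set each claimed variable to satisfy all the clauses claiming it. This satisfies every intact clause, so $\mathrm{unsat}(\phi)\le3E$. ∎

### 4.6 Putting Everything Together

**Proposition 4.8.** *There is an absolute constant $C_0$ with the following property. Let $k\ge8$ and $r\ge10k$, and let $\phi$ be tidy of size $n\le4^kr/k^{C_0}$. In time $\mathrm{poly}(n,k,\log r)$, one can construct a symmetric matrix $\mathbf M$ of order $m\le nk^{C_0}$ such that $\mathrm{OPT}(\mathbf M)\ge\mathrm{unsat}(\phi)/3$, and $\mathrm{OPT}(\mathbf M)=0$ if $\phi$ is satisfiable.*

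*Proof.* If $r\ge3k^2n$, use Lemma 4.7. Otherwise the hypothesis gives $k^{C_0-2}<3\cdot4^k$. By taking $C_0$ large, we may therefore assume that $k$ exceeds any given absolute constant.

Use Sections 4.1–4.4 with $R=\lfloor r/30\rfloor$ and $p=k$. For large $k$ we have $R\ge7$ and $R\ge r/60$. We claim that
$$h+C_1\log h+5\le k.\tag{3}$$
If $h=2$, this holds because $k$ is large. If $h>2$, then (1) gives
$$\frac{4^h}{2h+1}\le\frac{240\cdot4^k}{k^{C_0}}.$$
The left side increases with $h$, so $h\le k$ when $C_0$ is large. Substituting $2h+1\le3k$ gives $h\le k-\frac12(C_0-5)\log k$. This implies (3) for large $C_0$.

By (3), $|U|\le2k$. Hence $|U|+6R+6p\le8k+r/5\le r$, as the construction requires. Also by (3), every body has size at most $k-2$. Choose the padding so that the sets of vertices have size $k-1$ and the sets of elements have size $k$. The sets of vertices contain no colors, so the labels in Lemma 4.4 all have size exactly $k$. Lemmas 4.2, 4.4 and 4.6 now give both assertions about $\mathrm{OPT}$.

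Finally, (1) gives $rH\le60RH=O(n+r)=O(k^2n)$. By (2), $m\le nk^{O(1)}$, with an exponent that does not depend on $C_0$. We take $C_0$ to be at least this exponent. ∎

**Theorem 4.9** (Reduction). *There is an absolute constant $C$ with the following property. Let $k\ge8$, $r\ge10k$ and $s\ge2$, and suppose that either*

- *(a) $\epsilon=0$ and $sk^C\le4^kr$, or*
- *(b) $s(k\log s)^C\le\min\{4^kr,1/\epsilon\}$.*

*Then 3-SAT with $s$ clauses reduces to $\mathsf{Gap}(k,r,\epsilon)$ in deterministic time $\mathrm{poly}(s,k,\log r)$.*

*Proof.* In case (a), combine Lemma 3.5(1) with Proposition 4.8, taking $C\ge C_0+2$.

In case (b), Lemma 3.5(2) gives a tidy formula of size $n=O(s\log^{O(1)}s)$. For large $C$, the hypothesis implies both $n\le4^kr/k^{C_0}$ and $\epsilon nk^{2C_0}<\gamma/3$. Apply Proposition 4.8. A satisfiable input gives $\mathrm{OPT}(\mathbf M)=0$. An unsatisfiable input gives
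$$\mathrm{OPT}(\mathbf M)\ge\gamma n/3>\epsilon n^2k^{2C_0}\ge\epsilon m^2. \qquad ∎$$

**Corollary 4.10** (Formal version of the lower bounds in Theorems 1.1 and 1.2). *Assume ETH, and let $\delta$ be as in Assumption 3.3. Let $k,r,\epsilon$ be any functions of $s$, computable in time $\mathrm{poly}(s)$ and with $k\le\mathrm{poly}(s)$, that satisfy the hypotheses of Theorem 4.9 for all large $s$. Then no algorithm solves $\mathsf{Gap}(k,r,\epsilon)$ for these parameters in time $2^{\delta s}\mathrm{poly}(m)$.*

*Proof.* Such an algorithm would decide 3-SAT in time $2^{\delta s}\mathrm{poly}(s)=O(2^{2\delta s})$. ∎

To obtain the informal statements, choose parameters for which (a) or (b) is tight up to a constant factor. For instance, with $k$ fixed, the choice $r=\max\{10k,\lceil sk^C/4^k\rceil\}$ rules out time $2^{\delta4^kr/k^C}\mathrm{poly}(m)$. In case (b) we have $\log s\le2k+\log r$, so a tight choice has $s\ge\Lambda/(k\log r)^{O(1)}$.

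## 5 Matching Algorithms

Let $1\le k<r$, let $\Sigma$ be the family of $k$-subsets of $[r]$, and put $q=|\Sigma|\le r^k$.

Both algorithms first reject if $\mathbf M$ has a zero on the diagonal. They then merge equal rows and the corresponding columns. This preserves realizability, because merged rows can receive the same label. Distinct rows need distinct labels, so the algorithms reject if more than $q$ rows remain. Below, $i$ and $j$ range over the remaining rows.

### 5.1 Exact Factorization

**Theorem 5.1** (Formal version of the upper bound in Theorem 1.1). *There is a deterministic algorithm that finds $\mathbf W\in\mathcal S_{m,r,k}$ with $\mathbf M=\mathbf W\mathbf W^\top$, or reports that none exists, in time $\exp(O(4^k\sqrt k\,r\log r))+\mathrm{poly}(m,r)$.*

*Proof.* A *guess* specifies, for each $v\in[r]$, a set $\mathcal R_v$ of at most $\binom{2k}{k}$ pairs $(i,S)$, where $i$ is a row and $S\in\Sigma$. Given a guess, define
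$$\mathcal T_v=\{T\in\Sigma:T\cap S\ne\emptyset\text{ for all }(i,S)\in\mathcal R_v\},$$
$$N_v=\{j:\mathbf M_{ij}=1\text{ for all }(i,S)\in\mathcal R_v\}.$$
Call $S\in\Sigma$ *admissible* for row $i$ if:

- (A1) for every $v\in[r]$, we have $S\in\mathcal T_v$ if and only if $i\in N_v$;
- (A2) $\{T\in\Sigma:T\cap S\ne\emptyset\}=\bigcup_{v\in S}\mathcal T_v$;
- (A3) $\{j:\mathbf M_{ij}=1\}=\bigcup_{v\in S}N_v$.

The algorithm tries all guesses. If every row has an admissible label under some guess, it outputs an arbitrary admissible label for each row. If no guess succeeds, it rejects.

*Every output is correct.* Suppose that $S$ is admissible for $i$ and $T$ is admissible for $j$. Apply (A2) to $S$, then (A1) to $T$, and then (A3) to $S$:
$$S\cap T\neq\emptyset\iff\exists v\in S:\ T\in\mathcal T_v\iff\exists v\in S:\ j\in N_v\iff\mathbf M_{ij}=1.$$

*Some guess succeeds on a realizable input.* Let $(S_i)$ be the labels of a factorization. For each $v$, choose a minimal set $I_v\subseteq\{i:v\in S_i\}$ with the following property: any $T\in\Sigma$ that meets $S_i$ for all $i\in I_v$ meets every label $S_j$ containing $v$.

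By minimality, for each $i\in I_v$ there is $T_i\in\Sigma$ that misses $S_i$ and meets $S_j$ for all $j\in I_v\setminus\{i\}$. Theorem 3.6 gives $|I_v|\le\binom{2k}{k}$. Thus $\mathcal R_v=\{(i,S_i):i\in I_v\}$ defines a guess.

We check that every $S_i$ is admissible for $i$ under this guess. Condition (A1) holds because the labels factorize $\mathbf M$. For (A2), if $v\in T\cap S_i$, then $T$ meets every label containing $v$, so $T\in\mathcal T_v$. Conversely, if $T\in\mathcal T_v$ and $v\in S_i$, then $T$ meets $S_i$ by the choice of $I_v$. Condition (A3) follows by applying (A2) to $T=S_j$ and then using (A1) for $j$.

*Running time.* There are at most $(q^2+1)^{r\binom{2k}{k}}$ guesses, and each takes time $\mathrm{poly}(q,r,4^k)$ to process. The bound follows from $\binom{2k}{k}\le4^k/\sqrt k$ and $\log q\le k\log r$. ∎

### 5.2 Additive Approximation

**Theorem 5.2** (cf. [MM15, CSTZ22]). *Given a realizable $\mathbf M$ and $0<\epsilon\le1$, one can deterministically find $\mathbf W\in\mathcal S_{m,r,k}$ with $\|\mathbf M-\mathbf W\mathbf W^\top\|_0\le\epsilon m^2$ in time $\exp(O(\epsilon^{-1}k^2\log^2r))\cdot\mathrm{poly}(m)$.*

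*Proof.* Let $w_i$ be the fraction of original rows merged into $i$. Maintain lists $L_i\subseteq\Sigma$, initially equal to $\Sigma$. Say that $(i,S)$ and $(j,T)$ *clash* if the labels $S,T$ give the wrong value for $\mathbf M_{ij}$. Put
$$\rho(i,S)=\sum_{j\ne i}w_j\Pr_{T\in L_j}[(i,S)\text{ and }(j,T)\text{ clash}].$$
While some $S\in L_i$ has $\rho(i,S)>\epsilon$, choose one such pair and branch in two ways:

1. Delete $S$ from $L_i$.
2. Delete from all other lists the labels that clash with $(i,S)$.

Abandon a branch if a list becomes empty.

Each step deletes a label, so the depth is at most $q^2$. While all lists are nonempty, the potential $\sum_jw_j\ln|L_j|$ lies in $[0,\ln q]$. It never increases, and a step of the second kind lowers it by more than $\epsilon$. So a branch has at most $1+\epsilon^{-1}\ln q$ such steps. The search tree therefore has at most $(q^2+1)^{2+\epsilon^{-1}\ln q}$ nodes.

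A fixed factorization $(S_i)$ survives along the branch that takes the second option exactly when $S=S_i$. Hence the search reaches nonempty lists in which every label has $\rho\le\epsilon$. Independent uniform choices from these lists make at most $\epsilon m^2$ errors in expectation. Conditional expectations give a deterministic choice that is at least as good. ∎

Running the faster of the two algorithms proves the upper bound in Theorem 1.2.

## 6 Connections to Edge Clique Cover and Boolean Rank

Edge clique cover asks whether the edges of a graph can be covered by at most $r$ cliques. Boolean rank asks the analogous question for bicliques in a bipartite graph. By a *kernel* we mean a polynomial-time map to an equivalent instance whose parameter is at most $r$.

**Theorem 6.1** (Formal version of Theorem 1.3). *3-SAT with $s$ clauses reduces in polynomial time to each of these two problems, with*
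$$r\le\log s+O(\log\log s).$$
*Consequently, under ETH there is a constant $C$ such that neither problem can be solved on $m$-vertex inputs in time $2^{2^r/r^C}\mathrm{poly}(m)$, and neither has a kernel with $O(2^r/r^C)$ vertices.*

*Proof.* Apply Lemma 3.5(1), and then the construction of Section 4.4 with $R=7$, $p=1$ and $r=|U|+48$. By (1) and Lemma 4.3, $r\le\log s+O(\log\log s)$. By (2), the matrix $\mathbf M$ has polynomial size.

Consider the graph defined by the off-diagonal entries of $\mathbf M$. If the formula is satisfiable, Lemma 4.4 gives $\mathbf M=\mathbf W\mathbf W^\top$ with $r$ columns. Then $\mathbf M$ has Boolean rank at most $r$, and the graph has an edge clique cover with at most $r$ cliques.

If the formula is unsatisfiable, Lemma 4.6 shows that the Boolean rank of $\mathbf M$ exceeds $r$. The graph has no isolated vertex, since $a_o$ is adjacent to $b_o$. An edge clique cover with $r$ cliques would therefore also cover the diagonal and give Boolean rank at most $r$. So there is no such cover.

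For a sufficiently large constant $C$, the bound on $r$ gives $2^r/r^{C-1}=o(s)$. An algorithm with the stated running time would then decide 3-SAT in time $2^{o(s)}$. The same holds for a kernel with $m'=O(2^r/r^C)$ vertices, because exhaustive search over its labels takes time $2^{O(rm')}=2^{o(s)}$. Both contradict ETH. ∎

## References

- [Alo86] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.
- [Bol65] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16, 1965.
- [BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.
- [CIK16] L. S. Chandran, D. Issac, and A. Karrenbauer. On the parameterized complexity of biclique cover and partition. *IPEC*, 2016.
- [CPP16] M. Cygan, M. Pilipczuk, and M. Pilipczuk. Known algorithms for Edge Clique Cover are probably optimal. *SIAM J. Comput.* 45, 2016. arXiv:1203.1754.
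- [CSTZ22] S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. *ITCS*, 2022. arXiv:2102.01570.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
- [DM18] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018. arXiv:1805.03867.
- [FIR20] A. E. Feldmann, D. Issac, and A. Rai. Fixed-parameter tractability of the weighted edge clique partition problem. *IPEC*, 2020.
- [FMPS09] H. Fleischner, E. Mujuni, D. Paulusma, and S. Szeider. Covering graphs with few complete bipartite subgraphs. *Theoret. Comput. Sci.* 410, 2009.
- [GGHN08] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Data reduction and exact algorithms for clique cover. *ACM J. Exp. Algorithmics* 13, 2008.
- [GP82] D. A. Gregory and N. J. Pullman. On a clique covering problem of Orlin. *Discrete Math.* 41, 1982.
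- [IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
- [KS64] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* 10, 1964.
- [Mar10] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
- [MM15] P. Manurangsi and D. Moshkovitz. Approximating dense Max 2-CSPs. *APPROX*, 2015.
- [MN20] P. Miettinen and S. Neumann. Recent developments in Boolean matrix factorization. *IJCAI*, 2020. arXiv:2012.03127.
- [Mon85] B. Monien. How to find long paths efficiently. *Ann. Discrete Math.* 25, 1985.
- [Par26] M. Parnas. Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900, 2026.
- [PRT81] S. Poljak, V. Rödl, and D. Turzík. Complexity of representation of graphs by set systems. *Discrete Appl. Math.* 3, 1981.
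- [Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.* 37, 1988.
- [VB81] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
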